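\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{On Exact Multilevel Couplings for Discretized Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a posterior distribution that is accessible only through a hierarchy of discretized, un-normalized densities. Multilevel and unbiased Monte Carlo methods call for exact draws from consecutive levels whose distance is of the order of the solver error. Such draws are usually regarded as unavailable, and standard Metropolis couplings lose half of the rate. We show that they can be simulated. Under mixing and meeting assumptions on Markov chains at the coarsest level only, we sample a random sequence whose $l$th term has exactly the $l$th posterior law and which converges at the rate of the solver. The set-up cost is polynomial in the mixing time and in the range of the log-likelihood. Each level then costs fewer than thirty likelihood evaluations on average, and the finer likelihoods need only be measurable. The construction also couples the coarse posterior with an arbitrary second law, at a distance controlled by the Hellinger metric. For the uniform prior it is optimal, up to an absolute constant, among all exact couplings that use as many evaluations.
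\end{abstract}

\section{Introduction}

Let $\mu$ be a prior on a subset $\X$ of a normed space, and let
\[
\pi_l(dx)\propto e^{-\Psi_l(x)}\mu(dx),\qquad l\in\mathbb{Z}^+\cup\{\infty\}.
\]
The target is $\pi=\pi_\infty$. For finite $l$ the potential $\Psi_l$ can be evaluated by a solver with mesh width $\Delta_l=2^{-l}$ and error $\mathcal{O}(\Delta_l^\beta)$. Multilevel Monte Carlo \cite{giles} and its unbiased versions \cite{rhee} are designed for independent copies of a pair with
\begin{equation}\label{eq:goal}
X_l\sim\pi_l,\qquad X_{l-1}\sim\pi_{l-1},\qquad \E\|X_l-X_{l-1}\|^2=\mathcal{O}(\Delta_l^{2\beta}).
\end{equation}
In a forward problem one obtains such a pair by passing the same input to two solvers. In an inverse problem even the marginals are hard to sample, and the literature reviewed in \cite{review} consists largely of ways to do without \eqref{eq:goal}.

Heng, Jasra, Law and Tarakanov \cite{hjlt} replace the pair by four coupled Markov chains. Their analysis needs two properties. The chains within a level must meet, which is their assumption (A2). The chains across levels must stay close, which is part of their assumption (A5). They do not verify the second property for their kernels, and they estimate its rate numerically. The difficulty is the accept/reject step. A perturbation of size $\epsilon$ reverses a decision with probability of order $\epsilon$, and this moves the state by a distance of order one. The mean square distance is then $\epsilon$, not $\epsilon^2$.

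This article shows that \eqref{eq:goal} can be achieved exactly, and that a coupling within one level is enough to build the coupling across all levels. There are three steps.
\begin{enumerate}
\item Rejection sampling can be made a smooth function of the likelihood values without changing its law. One needs a \emph{bridge}: a random path between two independent proposals, whose occupation density can be estimated.
\item Two Metropolis chains that meet provide a bridge. It follows one chain to the meeting point and returns along the other.
\item A mixing time bound along a tempering path provides perfect samples at polynomial cost, with no knowledge of normalizing constants.
\end{enumerate}
Theorem~\ref{theo:main} combines these steps.

We know of no earlier algorithm that samples \eqref{eq:goal} for general posteriors from finitely many density evaluations. Importance weights reach the variance exponent $2\beta$ for expectations \cite{beskos,hss}, but do not give draws from $\pi_l$. The Metropolis couplings of \cite{dodwell,madrigal} are analysed with exponent $\beta$, and \cite{jlx} relies on contractive, rejection-free kernels. The existence of a coupling with the rate in \eqref{eq:goal} is a Wasserstein stability statement; see \cite{beh1}, where the coupling is approximated by entropic optimal transport.

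Several ingredients have antecedents. Recycling one uniform variable is classical \cite{devroye}. Interpolation between candidates is used to obtain continuity in \cite{malik}, in one dimension and with a bias, and \cite{zoltowski} obtains differentiable chains by locating level sets of a smooth density. Bridges are a continuous form of canonical paths \cite{sinclair}, and our Gaussian bridge is the rotation of Maurey and Pisier \cite{pisier}. The third step combines the rejection idea of \cite{jvv} with a Bernoulli factory. Its closest relatives are \cite{lee}, which uses factories and an atom, and \cite{goebel}, which treats finite spaces.

Section~\ref{sec:frame} gives the method and the main results. Section~\ref{sec:bridges} constructs bridges. The proofs are in Appendix~\ref{sec:proofs}. The article is theoretical, and the constants have not been optimized.

\section{General Framework}\label{sec:frame}

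\subsection{Notations}

The set $\X$ is a Borel subset of a separable Banach space with norm $\|\cdot\|$. For a probability measure $\nu$ and a bounded measurable $w>0$, write $\nu_w(dx)=w(x)\nu(dx)/\nu(w)$. We use
\[
\|\nu-\nu'\|_{\tv}=\sup_A|\nu(A)-\nu'(A)|,\qquad H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2 .
\]
Fix a non-decreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. The letter $C$ denotes an absolute constant, and $C_p$ a constant depending only on $p$. Arithmetic is exact and the prior can be sampled. A \emph{coarse operation} is a prior draw, an evaluation of the level-zero density or potential, or one transition of a level-zero kernel or of its coupling.

\subsection{Motivating Example}\label{sec:example}

The example in \cite{hjlt} is the recovery of a permeability $\bar\Phi+\sum_{j\le d}x_j\vartheta_jv_j$ in Darcy's law, where $|v_j|\le1$, $\vartheta_j>0$ and $\sum_j\vartheta_j<\inf\bar\Phi$. The prior is uniform on $\X=[-1,1]^d$. We allow $d=\infty$ and take $\|x\|=\sum_j\vartheta_j|x_j|$. With data $y$, noise precision $\theta$ and finite element observation map $G_l$,
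\[
\Psi_l(x)=\tfrac{\theta}{2}\|y-G_l(x)\|_2^2 .
\]
These potentials are uniformly bounded. For sufficiently regular coefficients and piecewise linear elements, $\|\Psi_l-\Psi_\infty\|_\infty=\mathcal{O}(\Delta_l^2)$. Tempering the posterior amounts to lowering $\theta$.

\subsection{Exact Coupling}

\subsubsection{Overall Strategy}

Rejection sampling of $\nu_w$ draws $Y_1,Y_2,\dots$ from $\nu$ and accepts $Y_i$ with a probability $a_i$ proportional to $w(Y_i)$. Equivalently, it cuts $(0,1)$ into consecutive intervals of lengths $a_i\prod_{j<i}(1-a_j)$ and returns $Y_i$ when a uniform variable falls in the $i$th. The output jumps when a change in $w$ moves an endpoint past that variable.

We reserve the end of the $i$th interval for travelling from $Y_i$ to $Y_{i+1}$. This removes the jump, but it puts extra mass along the way. We take the same mass off the probability of resting at a proposal. The following definition says what is needed to do so.

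\begin{defn}\label{def:bridge}
A \emph{bridge} for $\nu$ consists of two randomized routines. The first takes $(y,y')$ and returns a $C^\infty$ path $b:\mathbb{R}\to\X$, equal to $y$ on $(-\infty,0]$ and to $y'$ on $[1,\infty)$. The second takes $y$ and returns $M\in[0,2]$. When the inputs $Y,Y'$ are independent with law $\nu$, both terminate almost surely and
\begin{equation}\label{eq:bridge}
\E\int_0^1\varphi(b(t))\,dt=\E[M\varphi(Y)]
\end{equation}
for every bounded measurable $\varphi$. The \emph{speed} of the bridge is $\Ls=\sup_t\|b'(t)\|$.
\end{defn}

\subsubsection{Smooth Rejection Sampling}

Algorithm~\ref{alg:smooth} implements the strategy. Its set-up does not involve $w$, so one set-up defines $X(w)$ for all $w$ at once. The weight is never evaluated along a path, which is why it needs no regularity.

\begin{algorithm}
\textbf{Input}: a bridge for $\nu$ and a number $R\ge1$. Put $\eta=1/(4R)$.

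\textbf{Set-up.}
\begin{enumerate}
\item Draw $V$ uniformly on $(0,1)$ and put $N=\min\{i\ge1:(1-\eta)^i<V\}$.
\item Draw $Y_1,\dots,Y_{N+1}$ independently from $\nu$.
\item For $i\le N$, with fresh randomness, draw $M_i$ at $Y_i$ and a path $b_i$ from $Y_i$ to $Y_{i+1}$.
\end{enumerate}
\textbf{Evaluation} at a measurable $w:\X\to[1,R]$. With $P_0=1$, compute for $i\le N$
\[
a_i=\eta\{2w(Y_i)+1-M_i\},\qquad P_i=P_{i-1}(1-a_i),\qquad t_i=1+\frac{1-a_i-V/P_{i-1}}{\eta}.
\]
\textbf{Output}: $X(w)=b_I(t_I)$, where $I=\min\{i:P_i<V\}$.
\caption{Smooth rejection sampling}\label{alg:smooth}
\end{algorithm}

The variable $N$ is geometric with mean $4R$. Write $\Ls_i$ for the speed of $b_i$.

\begin{prop}\label{prop:smooth}
For every measurable $w:\X\to[1,R]$, the output $X(w)$ has law $\nu_w$. Given the set-up, it is a $C^\infty$ function of $(w(Y_1),\dots,w(Y_N))$. For two such weights, with $\delta=|w-w'|$,
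\begin{equation}\label{eq:pathwise}
\|X(w)-X(w')\|\le8\max_{i\le N}\Big\{\Ls_i\sum_{j\le i}\delta(Y_j)\Big\},
\end{equation}
and for $p\ge1$,
\begin{equation}\label{eq:lp}
\E\|X(w)-X(w')\|^p\le C_pR^{p+1}\big\{\E[\Ls^p]\,\nu(\delta^p)+\E[\Ls^p\delta(Y)^p]\big\}.
\end{equation}
\end{prop}

\subsubsection{Perfect Simulation of the Coarsest Level}\label{sec:perfect}

Let $\nu_0,\dots,\nu_n$ be probability measures with $\nu_{k-1}\propto g_k\nu_k$, where $g_k:\X\to[0,1]$ can be evaluated and $\nu_k(g_k)\ge1/3$. Let $K_k$ be a $\nu_k$-reversible kernel that can be simulated. Suppose that, for a known integer $T$,
\begin{equation}\label{eq:mix}
\|K_k^T(x,\cdot)-K_k^T(x',\cdot)\|_{\tv}\le\tfrac12\qquad\text{for all }x,x',k.
\end{equation}
Put $\varepsilon=1/(4n)$ and $m=T\lceil\log_2(12/\varepsilon)\rceil$, and fix $x_*\in\X$.
\begin{enumerate}
\item Draw $Z\sim\nu_0$.
\item For $k=1,\dots,n$, move $Z$ by $K_k^m$. Then continue with probability
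\begin{equation}\label{eq:accept}
(1-\varepsilon)\,K_k^m(g_k)(x_*)\big/K_k^m(g_k)(Z),
\end{equation}
and otherwise return to step 1.
\item Output $Z$.
\end{enumerate}
The ratio \eqref{eq:accept} cannot be computed. We show in the appendix how to toss a coin with this probability.

\begin{prop}\label{prop:perfect}
The output has law $\nu_n$. The expected number of draws from $\nu_0$, transitions and evaluations of the $g_k$ is at most $CTn^2\log(n+1)$.
\end{prop}

\subsubsection{Summary of the Method}\label{sec:summary}

Run the set-up of Algorithm~\ref{alg:smooth} once, with $\nu=\pi_0$ and $R=e^2$. Obtain the $Y_i$ from Section~\ref{sec:perfect} by tempering, and use the bridge of Section~\ref{sec:mh}. For any level that is wanted, return
\[
X_l=X(w_l),\qquad w_l=\exp(1+\Psi_0-\Psi_l).
\]

\subsection{Theoretical Results}

\subsubsection{Assumptions and Results}

Fix $p\ge2$. The constant $B\ge2$ and the integer $T\ge1$ below are known.
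\begin{itemize}
\item[(\textbf{B1})] The potentials are measurable, $0\le\Psi_0\le B$, and $\|\Psi_l-\Psi_0\|_\infty\le1$ for all $l$.
\item[(\textbf{B2})] For each $s\in(0,1]$ one can simulate a kernel that is reversible for the law proportional to $e^{-s\Psi_0}\mu$ and satisfies \eqref{eq:mix}.
\item[(\textbf{B3})] There is a random walk or pre-conditioned Crank--Nicolson (pCN) Metropolis kernel for $\pi_0$ which has a barrier bound in the sense of \eqref{eq:barrier}. Its step speed $\ell$, defined after \eqref{eq:edge}, satisfies $\E[\ell^{2p}]\le h^{2p}$ at stationarity. One can simulate a coupling of two such chains, which stay together after meeting. From independent draws of $\pi_0$, the meeting time satisfies $\PP(\tau>k)\le2e^{-k/T}$ for all $k\ge0$.
\end{itemize}

\begin{theorem}\label{theo:main}
Assume (B1--3). The variables of Section~\ref{sec:summary} have the following properties.
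\begin{enumerate}
\item $X_l\sim\pi_l$ for every $l\in\mathbb{Z}^+\cup\{\infty\}$.
\item There is a random variable $\Lambda$, with $\E[\Lambda^p]\le C_ph^pT^{p+1}$, such that for all $l,l'$ simultaneously
\[
\|X_l-X_{l'}\|\le\Lambda\,\|\Psi_l-\Psi_{l'}\|_\infty .
\]
\item The set-up takes at most $C_pTB^2\log B$ coarse operations on average. Each $X_l$ then takes $N$ evaluations of $\Psi_l$, where $N$ is geometric with mean less than $30$.
\end{enumerate}
\end{theorem}

The next result needs no bound on the ratio of the two densities, and their supports may differ.

\begin{theorem}\label{theo:hell}
Let $\nu$ have a bridge, and let $\nu'$ be any probability measure on $\X$. Suppose that un-normalized densities of both, with respect to a common measure, can be evaluated. Let $f$ be the density with respect to $\nu$ of the absolutely continuous part of $\nu'$. One can simulate $X\sim\nu$ and $X'\sim\nu'$ with
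\[
\E\big[\|X-X'\|^2\wedge1\big]\le C(1+\E[\Ls^2])\,H^2(\nu,\nu')+C\,\E\big[\Ls^2(\sqrt{f(Y)}-1)^2\big].
\]
This takes one draw from $\nu'$ and, on average, fewer than twenty each of draws from $\nu$, calls to the bridge and evaluations of either density. If $\E[\Ls^2\mid Y]\le A$, the right side is at most $C(1+A)H^2(\nu,\nu')$.
\end{theorem}

For unbiased estimation, perfect samples are unnecessary. The next statement is the second moment bound for which \cite{hjlt} introduces (A5).

\begin{cor}\label{cor:four}
Suppose that $\|\Psi_l-\Psi_0\|_\infty\le1$ for all $l$, and that (B3) holds with $p=2$, both of its bounds being valid from all starting points. For bounded Lipschitz $\varphi$ one can simulate $\xi_l$ with
\[
\E[\xi_l]=\pi_l(\varphi)-\pi_{l-1}(\varphi),\qquad
\E[\xi_l^2]\le Ch^2T^5\|\varphi\|_{\mathrm{Lip}}^2\|\Psi_l-\Psi_{l-1}\|_\infty^2 .
\]
On average this takes $\mathcal{O}(T)$ evaluations of $\Psi_l$ and $\Psi_{l-1}$, and $\mathcal{O}(T^2)$ coarse operations.
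\end{cor}

Smoothness also gives the product rates required by multi-index Monte Carlo \cite{mimc}. For a family indexed by $\alpha\in\{0,1\}^k$, let $D_S$ denote the mixed difference in the coordinates $S\subseteq\{1,\dots,k\}$.

\begin{prop}\label{prop:mixed}
Let $w_\alpha:\X\to[1,R]$ satisfy $|D_Sw_\alpha|\le\prod_{i\in S}\epsilon_i$ for every non-empty $S$ and all values of the other indices. Suppose that $\varphi\circ b$ is $C^k$, and let $\Ls_\varphi$ be the largest supremum norm of its derivatives of orders $1,\dots,k$. Then
\[
\E\big[\{D_{\{1,\dots,k\}}\varphi(X(w_\alpha))\}^2\big]\le C_kR^{2k+1}\,\E[\Ls_\varphi^2]\prod_{i=1}^k\epsilon_i^2 .
\]
\end{prop}

\subsubsection{Discussion of Assumptions}

If $\Psi_l\to\Psi_\infty$ uniformly, the last part of (B1) says only where the numbering of the levels starts. Assumptions (B2) and (B3) are versions of the uniform ergodicity and meeting assumptions (A1) and (A2) of \cite{hjlt}. They are weaker in that they concern one level. They are stronger in that (B2) covers all temperatures with a known $T$, and (B3) starts the chains independently and includes a barrier bound. No assumption compares kernels at different levels.

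The bound $B$ and assumption (B2) serve only to sample $\pi_0$, and any other exact sampler may be substituted. Rejection from the prior can cost $e^B$, whereas Theorem~\ref{theo:main} is polynomial in $B$ and $T$. The dimension enters only through $B$, $T$ and $h$.

Some condition like the barrier bound is unavoidable. Suppose that $\pi_0$ lives on two sets at distance one, and that a perturbation transfers mass $\epsilon$ between them. Then every coupling has mean square distance at least $\epsilon$, however quickly a chain jumps across the gap.

\subsubsection{Implications of the Results}

Suppose that $\|\Psi_l-\Psi_\infty\|_\infty=\mathcal{O}(\Delta_l^\beta)$ and that $\Psi_l$ costs $\mathcal{O}(\Delta_l^{-\omega})$ to evaluate. Theorem~\ref{theo:main} gives \eqref{eq:goal}, and $X_l$ converges almost surely, at rate $\Delta_l^\beta$, to a draw from the undiscretized posterior. For bounded Lipschitz $\varphi$, put $\xi_0=\varphi(X_0)$ and $\xi_l=\varphi(X_l)-\varphi(X_{l-1})$, and draw $L$ independently with $\PP_L(l)\propto\Delta_l^\zeta$. The estimator $\xi_L/\PP_L(L)$ is unbiased for $\pi(\varphi)$. Its second moment and expected cost are bounded by multiples of $\sum_l\Delta_l^{2\beta-\zeta}$ and $\sum_l\Delta_l^{\zeta-\omega}$, so both are finite when $\omega<\zeta<2\beta$. With $\beta=2$ and a solver of linear cost, this covers up to three space dimensions. A variance exponent of $\beta$ covers only one.

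For the example of Section~\ref{sec:example}, \eqref{eq:goal} holds with no assumption on Markov chains. Let $B$ bound all the potentials. Apply Algorithm~\ref{alg:smooth} with $\nu=\mu$, $R=e^B$, $w_l=e^{B-\Psi_l}$ and the uniform bridge of Section~\ref{sec:prior}. By \eqref{eq:pathwise},
\[
\|X_l-X_{l'}\|\le Ce^BN\Big(\sum_j\vartheta_j\Big)\|\Psi_l-\Psi_{l'}\|_\infty ,
\]
uniformly in $d\le\infty$. When $d=\infty$, coordinates are generated as they are needed.

Unlike importance weights, the couplings can be composed many times without degenerating. Let two laws on $\X^n$ have full conditionals $\nu_{w_i(\cdot|x)}$ and $\nu_{w_i'(\cdot|x)}$, with weights in $[1,R]$ and
\[
\|w_i(\cdot|x)-w_i'(\cdot|x')\|_\infty\le\epsilon+\sum_j c_{ij}\|x_j-x_j'\|,\qquad c_{ij}\ge0.
\]
Let $A^2=\E[(8N\max_{i\le N}\Ls_i)^2]$, and suppose that $A\sum_jc_{ij}\le1/2$ for all $i$. Run the two systematic Gibbs samplers from a common state, sharing a fresh set-up at each update. If every coordinate is within $2A\epsilon$ in root mean square, Minkowski's inequality puts the updated one within $A(\epsilon+2A\epsilon\sum_jc_{ij})\le2A\epsilon$. The bound therefore holds at all times and for every $n$, although the two laws may become singular as $n$ grows.

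\subsubsection{Lower Bounds}

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item Let $w_u=(1-u)w+uw'$ for $u\in[0,1]$, where $\nu_w\ne\nu_{w'}$, and let $X_u\sim\nu_{w_u}$ be defined on one probability space. Suppose that each $X_u$ lies almost surely in a finite random set which does not depend on $u$. Then there are no $c<\infty$ and $q>1$ with $\E\|X_u-X_v\|^2\le c|u-v|^q$ for all $u,v$.
\item Let $\nu$ be uniform on $[-1,1]^d$, with $d<\infty$, and let $0<\epsilon\le1$. Suppose that, for every measurable $w$ with $|w-2|\le\epsilon$, an algorithm returns $X\sim\nu$ and $X'\sim\nu_w$. Suppose that it accesses $w$ only through evaluations, at most $n$ of them on average. Then, for some such $w$,
\[
\E\|X-X'\|_2^2\ge d\epsilon^2/(36n).
\]
\end{enumerate}
\end{prop}

Part 1 applies to resampling from a common sample. It also applies, at any fixed time, to random walk or pCN chains with a common start and common proposal noise, as in the synchronous couplings of \cite{hjlt}. Such schemes cannot give a general bound better than half the rate. A related obstruction for particle filters is proved in \cite{beh2}.

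In the setting of part 2, Algorithm~\ref{alg:smooth} with $R=3$ attains $Cd\epsilon^2$ with $n=12$. It is thus optimal up to an absolute constant. We do not know whether the factor $1/n$ can be attained for large $n$.

\section{Specific Bridges}\label{sec:bridges}

\subsection{Gaussian and Uniform Priors}\label{sec:prior}

If $b(t)\sim\nu$ for every $t$, then \eqref{eq:bridge} holds with $M=1$. For a centred Gaussian measure on the whole space, in any dimension, take
\[
b(t)=\frac{(1-\chi(t))y+\chi(t)y'}{\sqrt{(1-\chi(t))^2+\chi(t)^2}},\qquad \Ls\le C(\|y\|+\|y'\|).
\]

For the uniform law on $[-1,1]^d$, recall that the height of a uniform point on the unit sphere in $\mathbb{R}^3$ is uniform on $[-1,1]$. Independently for each $j$, choose points on the sphere at heights $y_j$ and $y_j'$, with independent uniform longitudes. Let $b_j(t)$ be the height at fraction $\chi(t)$ of a shortest arc between them. For uniform inputs the arc is almost surely unique and its law is rotation invariant, so $b(t)$ is uniform on the cube. Moreover $|b_j^{(k)}|\le C_k$ for all $j$ and $k$. Hence $\Ls\le C\sum_j\vartheta_j$ in the norm of Section~\ref{sec:example}, and $\Ls\le C\sqrt d$ in the Euclidean norm.

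For both bridges, $\E[\Ls_\varphi^2]$ is finite whenever $\varphi$ has bounded continuous derivatives up to order $k$.

\subsection{Coupled Metropolis--Hastings Kernels}\label{sec:mh}

Let $\nu\propto\gamma\,\mathsf{m}$, where $\gamma$ can be evaluated. We treat two kinds of proposal, each generated by a flow $\phi_t$ that preserves $\mathsf{m}\otimes Q$.
\begin{itemize}
\item \emph{Random walk.} Here $\mathsf{m}$ is Lebesgue measure on $\mathbb{R}^d$, $Q$ is a symmetric law with $Q(\{0\})=0$, and $\phi_t(x,v)=(x+tv,v)$.
\item \emph{pCN.} Here $\mathsf{m}=Q$ is a centred Gaussian measure other than $\delta_0$, $\sin\sigma\ne0$, and
\[
\phi_t(x,v)=(x\cos t\sigma+v\sin t\sigma,\ v\cos t\sigma-x\sin t\sigma).
\]
\end{itemize}
Write $c_t=c_t(x,v)$ for the first component of $\phi_t(x,v)$. From a point $x$ with $\gamma(x)>0$, the kernel $K$ draws $v\sim Q$ and accepts $c_1$ with probability $1\wedge\{\gamma(c_1)/\gamma(x)\}$.

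A \emph{barrier bound} is a known measurable function $\kappa=\kappa(x,v)\in[1,\infty)$ such that
\begin{equation}\label{eq:barrier}
J(x,v):=\frac{\gamma(c_0)\wedge\gamma(c_1)}{\kappa(x,v)}\le\gamma(c_t)\qquad\text{for all }t\in[0,1].
\end{equation}
For a random walk with $\{\gamma>0\}$ convex, one may take $\kappa=1$ if $\gamma$ is log-concave, and $\kappa=\exp(\lambda\|v\|_2^2/8)$ if $\nabla^2\log\gamma\le\lambda I_d$ with $\lambda\ge0$. In Section~\ref{sec:example}, $\kappa=e^B$ is always valid.

To each transition from $x$ we attach a path $e$. After a rejection it is constant. After an acceptance the two states determine $v$, and we put
\begin{equation}\label{eq:edge}
e(t)=c_{\chi(1-\kappa(1-t))}(x,v).
\end{equation}
This path rests at $x$ until time $1-1/\kappa$ and then travels to $c_1$. The \emph{step speed} is $\ell=\sup_t\|e'(t)\|$. For a random walk, $\ell\le2\kappa\|v\|$.

Put $r=e^{-1/(4pT)}$. The path from $y$ to $y'$ is generated as follows.
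\begin{enumerate}
\item Draw $G$ with $\PP(G=j)=(j+1)(1-r)^2r^j$ for $j\ge0$. This is a sum of two independent geometric variables.
\item Independently, run the coupled chains from $(y,y')$ until they meet, at time $\tau$, and then for $G+1$ more steps. Let $e_k$ and $\bar e_k$ be the paths attached to their transitions from time $k$ to time $k+1$.
\item Put $u_k=(1-r)r^k$ for $k<\tau$, and $u_k=r^\tau/(G+1)$ for $\tau\le k\le\tau+G$.
\item Traverse $e_0,\dots,e_{\tau+G}$, and then $\bar e_{\tau+G},\dots,\bar e_0$ backwards. Spend time $u_k/2$ on each of $e_k$ and $\bar e_k$.
\end{enumerate}
For the second routine, draw $v\sim Q$ and $U$ uniformly on $(0,1)$, and return
\begin{equation}\label{eq:M}
M=1+\frac{J(\phi_{-\chi(U)}(y,v))-J(y,v)}{\gamma(y)} .
\end{equation}
The steps after the meeting are there to remove the bias of stopping at $\tau$.

\begin{prop}\label{prop:mh}
Under (B3), these routines form a bridge for $\nu=\pi_0$, with $\E[\Ls^p]\le C_ph^pT^{p+1}$. A call takes at most $C_pT$ coarse operations on average. If the bounds in (B3) hold from all starting points, then both estimates hold for every input $(y,y')$.
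\end{prop}

\appendix
\section{Proofs}\label{sec:proofs}

We first deduce Theorem~\ref{theo:main} from Propositions~\ref{prop:smooth}, \ref{prop:perfect} and \ref{prop:mh}. We then prove those propositions, followed by the remaining results.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take $n=\lceil B\rceil$, $\nu_k\propto e^{-k\Psi_0/n}\mu$ and $g_k=e^{\Psi_0/n-1}\in[1/e,1]$. By (B2) and Proposition~\ref{prop:perfect}, a draw from $\pi_0$ costs at most $CTB^2\log B$ on average. Proposition~\ref{prop:mh} supplies the bridge. Since $\E[N]=4e^2<30$, part 3 follows.

By (B1), $w_l$ takes values in $[1,e^2]$, and $(\pi_0)_{w_l}=\pi_l$. Part 1 follows from Proposition~\ref{prop:smooth}. Finally, $|w_l-w_{l'}|\le e^2|\Psi_l-\Psi_{l'}|$, so \eqref{eq:pathwise} gives part 2 with $\Lambda=8e^2N\max_{i\le N}\Ls_i$. Conditioning on $N$ gives $\E[\Lambda^p]\le C_p\E[N^{p+1}]\E[\Ls^p]\le C_ph^pT^{p+1}$.
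\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Extend $(Y_i,M_i,b_i)$ to all $i\ge1$, independently of $V$. The ranges of $w$ and $M_i$ give $\eta\le a_i\le3/4$. Thus $P_N\le(1-\eta)^N<V$, and $I\le N$.

\emph{The law.} Condition on everything except $V$. The event $\{I=i\}$ is $\{P_i<V\le P_{i-1}\}$. On this interval $t_i$ is affine in $V$, with slope $-1/(\eta P_{i-1})$ and range $[1-a_i/\eta,1)$. Since $b_i(t)=Y_i$ for $t\le0$, the conditional expectation of $\varphi(X(w))\I_{\{I=i\}}$ is
\[
\eta P_{i-1}\Big\{(2w(Y_i)-M_i)\varphi(Y_i)+\int_0^1\varphi(b_i(t))\,dt\Big\}.
\]
The factor $P_{i-1}$ depends only on $(Y_j,M_j)_{j<i}$, so it is independent of the term in braces. By \eqref{eq:bridge}, that term has mean $2\nu(w\varphi)$. Summing over $i$ gives $\E[\varphi(X(w))]=c\,\nu(w\varphi)$, where $c$ does not depend on $\varphi$. The choice $\varphi=1$ shows that $c=1/\nu(w)$.

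\emph{Smoothness.} If $i<I$, then $V/P_{i-1}\le1-a_i$, so $t_i\ge1$. If $i>I$, then $V/P_{i-1}>1$, so $t_i<1-a_i/\eta\le0$. Therefore
\begin{equation}\label{eq:tele}
X(w)=Y_1+\sum_{i=1}^N\{b_i(t_i)-Y_i\}.
\end{equation}
Each $t_i$ is a smooth function of $z=(w(Y_1),\dots,w(Y_N))\in[1,R]^N$, and hence so is \eqref{eq:tele}.

\emph{The bounds.} The derivative $b_i'(t_i)$ vanishes unless $0<t_i<1$. In that case $i=I$ and $V/P_{i-1}\le1$. The variable $t_i$ does not depend on $z_j$ for $j>i$, while
\[
\frac{\partial t_i}{\partial z_i}=-2,\qquad
\Big|\frac{\partial t_i}{\partial z_j}\Big|=\frac{2V}{P_{i-1}(1-a_j)}\le8\quad(j<i).
\]
Integrating along the segment from $w$ to $w'$ gives \eqref{eq:pathwise}. It follows that
\[
\E\|X(w)-X(w')\|^p\le8^p\sum_{i\ge1}(1-\eta)^{i-1}i^{p-1}\sum_{j\le i}\E[\Ls_i^p\delta(Y_j)^p].
\]
For $j<i$ the variables $\Ls_i$ and $Y_j$ are independent. Since $\sum_i(1-\eta)^{i-1}i^p\le C_pR^{p+1}$, we obtain \eqref{eq:lp}.
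\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:perfect}]
Fix $k$, and put $F=K_k^m(g_k)$ and $c=\nu_k(g_k)=\nu_k(F)\ge1/3$. By \eqref{eq:mix}, each block of $T$ steps reduces the oscillation of a function by a factor of at least two. Hence $\sup F-\inf F\le\varepsilon/12$, so $|F-c|\le\varepsilon/12$ and $F\ge1/4$. Write $\mathsf{p}=F(Z)$ and $\mathsf{q}=(1-\varepsilon)F(x_*)$. Then
\begin{equation}\label{eq:margin}
\mathsf{p}-\mathsf{q}\ge\varepsilon/4-\varepsilon/12=\varepsilon/6,
\end{equation}
so \eqref{eq:accept} is a probability.

Suppose that the state entering stage $k$ has law $\nu_{k-1}=g_k\nu_k/c$. By reversibility its law after the move is $F\nu_k/c$. The probability of continuing with a state in a set $A$ is therefore $(\mathsf{q}/c)\nu_k(A)$. Given continuation, the state thus has law $\nu_k$. Also
\[
\mathsf{q}/c\ge(1-\varepsilon)(1-\varepsilon/4)\ge1-1/(2n).
\]
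By induction an attempt succeeds with probability at least $1/2$, and its output then has law $\nu_n$.

It remains to toss a coin with probability $\mathsf{q}/\mathsf{p}$. An $F(x)$-coin is obtained by running $m$ steps from $x$ and tossing with probability $g_k$ at the endpoint. This gives $\mathsf{p}$-coins and $\mathsf{q}$-coins. A fair mixture of a reversed $\mathsf{p}$-coin and a $\mathsf{q}$-coin has probability $\rho=(1-\mathsf{p}+\mathsf{q})/2$.

We use the following result of Huber \cite{huber}. If $a>1$ and $\delta\in(0,1)$ are known and $a\rho\le1-\delta$, then an $a\rho$-coin can be simulated from at most $9.5a/\delta$ independent $\rho$-coins on average. By \eqref{eq:margin} this applies with $a=2$ and $\delta=\varepsilon/6$. Reversing the result gives a $(\mathsf{p}-\mathsf{q})$-coin.

Now use the two-coin method of \cite{twocoin}. Choose the $\mathsf{q}$-coin or the $(\mathsf{p}-\mathsf{q})$-coin with equal probability, toss it, and repeat until a head appears. The last coin is the $\mathsf{q}$-coin with probability $\mathsf{q}/\mathsf{p}$, and the expected number of rounds is $2/\mathsf{p}\le8$. A stage therefore costs at most $Cm/\varepsilon$ on average, whatever its input. The total is at most $Cnm/\varepsilon\le CTn^2\log(n+1)$.
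\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mh}]
\emph{One step.} Let the transition start from $\nu$, and put $S=\chi(U)$. By \eqref{eq:edge},
\[
\E\int_0^1\varphi(e(t))\,dt=\nu(\varphi)+\frac1{\mathsf{m}(\gamma)}\,\E\int J(x,v)\{\varphi(c_S(x,v))-\varphi(x)\}\,\mathsf{m}(dx)Q(dv).
\]
In the term containing $c_S$, change variables by $\phi_S$, which preserves $\mathsf{m}\otimes Q$. The inner integral becomes
\[
\int\{J(\phi_{-S}(y,v))-J(y,v)\}\,\varphi(y)\,\mathsf{m}(dy)Q(dv).
\]
By \eqref{eq:barrier}, both values of $J$ lie in $[0,\gamma(y)]$. Hence the variable \eqref{eq:M} lies in $[0,2]$, and
\begin{equation}\label{eq:onestep}
\E\int_0^1\varphi(e(t))\,dt=\E[M\varphi(Y)].
\end{equation}

\emph{The whole path.} The $u_k$ sum to one, and the chains agree at time $\tau+G+1$. Each piece is smooth and constant outside its own time interval. Thus $b$ is a $C^\infty$ path from $y$ to $y'$, and it stays in $\{\gamma>0\}$ by \eqref{eq:barrier}.

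Extend the chains to all times, and put $u_k=0$ for $k>\tau+G$. Given both chains, the mean of $u_k$ is $(1-r)r^k$. This is immediate for $k<\tau$. For $k=\tau+i$ the mean is
\[
\sum_{j\ge i}\PP(G=j)\frac{r^\tau}{j+1}=r^\tau(1-r)^2\sum_{j\ge i}r^j=(1-r)r^k .
\]
Consequently
\[
\E\int_0^1\varphi(b(t))\,dt=\sum_{k\ge0}\frac{(1-r)r^k}{2}\,\E\int_0^1\{\varphi(e_k(t))+\varphi(\bar e_k(t))\}\,dt .
\]
Each chain on its own is stationary, so \eqref{eq:onestep} applies to every term. This proves \eqref{eq:bridge}.

\emph{Speed and cost.} Let $\ell_k$ and $\bar\ell_k$ be the speeds of $e_k$ and $\bar e_k$. For $k\le\tau+G$ we have $1/u_k\le(G+8pT)r^{-\tau}$, so
\[
\Ls^p\le2^p(G+8pT)^pe^{\tau/(4T)}\sum_{k\ge0}\I_{\{\tau\ge k-G\}}(\ell_k^p+\bar\ell_k^{\,p}).
\]
The tail bound in (B3) gives $\E[e^{\tau/(2T)}\I_{\{\tau\ge j\}}]\le Ce^{-(j\vee0)/(2T)}$. Condition on $G$, apply the Cauchy--Schwarz inequality to each term, and sum over $k$. This gives $\E[\Ls^p\mid G]\le C_ph^p(G+T)^{p+1}$, whose mean is at most $C_ph^pT^{p+1}$. The expected number of transitions is $\E[\tau+G+1]\le C_pT$. This last part of the proof uses only the two bounds in (B3), so it applies to any fixed input from which they hold.
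\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hell}]
Let $\gamma,\gamma'$ be the un-normalized densities, so that $f\propto\gamma'/\gamma$ on $\{\gamma>0\}$. Write $H=H(\nu,\nu')$. Draw $Y_0\sim\nu$, and let $\tilde w$ be $f/f(Y_0)$ clipped to $[1/2,2]$. This can be computed without normalizing constants. Put $\tilde w=1$ where $\gamma=0$, and everywhere if $f(Y_0)=0$.

Run Algorithm~\ref{alg:smooth} independently, with $R=4$, and set $X=X(2)$ and $\tilde X=X(2\tilde w)$. Given $Y_0$, their laws are $\nu$ and $\tilde\nu=\nu_{\tilde w}$. Draw $Z\sim\nu'$ independently. With $\tilde\gamma=\tilde w\gamma$, put $X'=\tilde X$ with probability
\[
1\wedge\frac{\gamma'(\tilde X)\tilde\gamma(Z)}{\tilde\gamma(\tilde X)\gamma'(Z)},
\]
and put $X'=Z$ otherwise. This is the second coordinate after a Metropolis swap \cite{geyer} for $\tilde\nu\otimes\nu'$. Hence $X'\sim\nu'$, and the swap is rejected with conditional probability
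\[
\|\tilde\nu\otimes\nu'-\nu'\otimes\tilde\nu\|_{\tv}\le2\|\tilde\nu-\nu'\|_{\tv}.
\]
The stated costs follow from $\E[N]=16$.

Let $\mathsf{G}=\{\gamma>0,\ 2^{-1/2}\le f\le2^{1/2}\}$. Off $\mathsf{G}$, the sum of the two normalized densities is at most $C$ times the squared difference of their square roots. Thus $\nu(\mathsf{G}^c)+\nu'(\mathsf{G}^c)\le CH^2$. If $Y_0\in\mathsf{G}$, no clipping occurs on $\mathsf{G}$, so $\tilde\nu$ and $\nu'$ are proportional there. As $\tilde\nu\le4\nu$,
\[
\|\tilde\nu-\nu'\|_{\tv}\le\tilde\nu(\mathsf{G}^c)+\nu'(\mathsf{G}^c)\le CH^2 .
\]
Adding the probability that $Y_0\notin\mathsf{G}$ gives $\PP(X'\ne\tilde X)\le CH^2$.

Put $\varrho=|\sqrt f-1|$, so that $\nu(\varrho^2)\le H^2$. On $\{\gamma>0\}$ we have $|\tilde w(y)-1|\le C\{\varrho(y)+\varrho(Y_0)\}$. When both points lie in $\mathsf{G}$ this is a Lipschitz estimate. Otherwise the left side is at most one, and the term in braces is bounded below. By \eqref{eq:lp}, after averaging over $Y_0$,
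\[
\E\|X-\tilde X\|^2\le C\big\{\E[\Ls^2]H^2+\E[\Ls^2\varrho(Y)^2]\big\}.
\]
The result follows from $\|X-X'\|^2\wedge1\le\|X-\tilde X\|^2+\I_{\{X'\ne\tilde X\}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
We apply the lagged estimator of \cite{glynn,jacob} to the inputs of Algorithm~\ref{alg:smooth}. Take $R=e^2$ and draw $V$, which fixes $N$. Run $N+1$ independent coupled pairs of level-zero chains. In each pair, start the first chain from $K(x_*,\cdot)$ and the second from a fixed $x_*$ with $\gamma(x_*)>0$. Let $\mathbf{Y}_n,\mathbf{Y}_n'\in\X^{N+1}$ collect the states of the first and second chains, and let $\bar\tau$ be the last meeting time. Then $\E[\bar\tau^j\mid V]\le CNT^j$ for $j=1,2$.

At time $n$, complete the set-up with $\mathbf{Y}_n$ in place of $(Y_1,\dots,Y_{N+1})$, using fresh randomness. Put $D_n=\varphi(X(w_l))-\varphi(X(w_{l-1}))$, and define $D_n'$ from $\mathbf{Y}_n'$ in the same way. Set
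\[
\xi_l=D_0+\sum_{n=1}^{\bar\tau-1}(D_n-D_n').
\]
Given $V$ and the chains, the means of $D_n$ and $D_n'$ are $g_V(\mathbf{Y}_n)$ and $g_V(\mathbf{Y}_n')$, for one function with $|g_V|\le2\|\varphi\|_\infty$. They agree for $n\ge\bar\tau$, and $\mathbf{Y}_n'$ has the law of $\mathbf{Y}_{n-1}$. Dominated convergence and telescoping give
\[
\E[\xi_l\mid V]=\lim_{n\to\infty}\E[g_V(\mathbf{Y}_n)\mid V]=\pi_0^{\otimes(N+1)}(g_V),
\]
because the uniform meeting bound implies convergence in total variation. By Proposition~\ref{prop:smooth}, the average over $V$ is $\pi_l(\varphi)-\pi_{l-1}(\varphi)$.

By \eqref{eq:pathwise} and Proposition~\ref{prop:mh}, the conditional second moments of $D_n$ and $D_n'$ are at most
\[
CN^3h^2T^3\|\varphi\|_{\mathrm{Lip}}^2\|\Psi_l-\Psi_{l-1}\|_\infty^2 .
\]
There are at most $2\bar\tau+1$ terms, so Minkowski's inequality gives the moment bound. Each term uses $N$ evaluations per level and $N$ calls to the bridge, which gives the costs.
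\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
Let $w_u$, $u\in[0,1]^k$, be the multilinear interpolation of the $w_\alpha$. It takes values in $[1,R]$. With $\partial_S=\prod_{i\in S}\partial_{u_i}$ and $\epsilon_S=\prod_{i\in S}\epsilon_i$, it satisfies $|\partial_Sw_u|\le\epsilon_S$ for non-empty $S$. The chain rule, written as a sum over partitions of $S$, gives in turn
\[
|\partial_S\log(1-a_j)|\le C_k\eta\epsilon_S,\qquad
|\partial_S(V/P_{i-1})|\le C_k\eta\,i^{|S|}\epsilon_S\,V/P_{i-1}.
\]
Thus $|\partial_St_i|\le C_ki^{|S|}\epsilon_S$ wherever $0<t_i<1$. The identity \eqref{eq:tele} remains true with $\varphi$ applied to each point. At most one of its terms has non-zero derivatives at a given $u$. The chain rule therefore gives
\[
|\partial_{\{1,\dots,k\}}\varphi(X(w_u))|\le C_kN^k\,\epsilon_1\cdots\epsilon_k\max_{i\le N}\Ls_{\varphi,i},
\]
where $\Ls_{\varphi,i}$ is the value of $\Ls_\varphi$ for $b_i$. The mixed difference is the integral of this derivative over $[0,1]^k$. Squaring and using $\E[N^{2k+1}]\le C_kR^{2k+1}$ completes the proof.
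\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For part 1, such a bound would give $(X_u)$ a continuous modification, by the Kolmogorov--Chentsov theorem. Almost surely this modification lies in the finite set at all rational $u$, so it is constant. Then $X_0=X_1$ almost surely, contradicting $\nu_w\ne\nu_{w'}$.

For part 2, index the orthants by $o\in\{-1,1\}^d$. Put $w=2+\epsilon s_o$ on orthant $o$, where the $s_o$ are independent fair signs. Fix $j$, and let $S=\sum_oo_js_o$, so that $\E[S^2]=2^d$. By exactness of the two marginals, the mean of $X_j'-X_j$ given the signs is $\epsilon2^{-d-1}S/\nu(w)$. Since $\nu(w)\le3$,
\[
\E[(X_j'-X_j)S]\ge\epsilon/6 .
\]
Let $\hat S$ be the part of $S$ coming from orthants in which the algorithm evaluates $w$. Given its internal randomness and the values it has seen, the other signs are still fair. We may therefore replace $S$ by $\hat S$ in the last display. Each newly visited orthant adds a fair sign to $\hat S$, so $\E[\hat S^2]\le n$. The Cauchy--Schwarz inequality gives $\E[(X_j'-X_j)^2]\ge\epsilon^2/(36n)$. Summing over $j$ proves the bound on average over the signs, and hence for some choice of them.
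\end{proof}

\end{document}
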